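\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\DeclareMathOperator{\TD}{TD}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rank}{rank}

\title{One-shot Teaching of Deep Networks:\\ Tight Bounds on the Number of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-shot teacher designs a batch of examples on which one gradient step takes a learner exactly to a target parameter. Zhang, Cao, Chang and Tsang solved this problem for linear models with a single example. We solve it, up to an absolute constant, for fully connected scalar-output networks of arbitrary depth and widths, with all layers trained. The results hold for the square loss and for the tanh, sigmoid, softplus, SiLU and GELU activations. We give an explicit number $\Lambda$, depending only on the widths, such that almost every target needs at least $\Lambda$ examples, while from almost every initialization every target can be taught with $O(\Lambda)$ examples. For tanh, sigmoid and softplus networks without a bottleneck the threshold is exact: $\lceil\Lambda\rceil$ examples teach an open set of targets and $2\lceil\Lambda\rceil$ teach all of them. The factor two cannot be lowered in general. If the network has $p$ parameters and no hidden layer is narrower than the input dimension $d$, then $\Lambda=p/(d+1)$.
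\end{abstract}

\section{Introduction}

Machine learning looks for a model that fits given examples. Machine teaching looks for a few examples that produce a given model. In the traditional paradigm the learner fits the whole teaching set, and the cost is the size of that set \cite{gk,lz}. In the iterative paradigm the learner runs gradient descent, and the cost is the number of rounds \cite{imt}.

Zhang, Cao, Chang and Tsang \cite{osmt} introduced the one-shot paradigm, which allows only one round. Their main result \cite[Theorem 8]{osmt} teaches any target to a linear learner with one example. It requires a condition on the loss, which the square loss satisfies (see Section~\ref{s:loss}). The proof uses the fact that the gradient of a linear model is parallel to the input, so the teacher can point it in any direction.

This argument reaches only the last layer of a neural network. The gradient of a network has $p$ coordinates, whereas an example has just $d+1$ degrees of freedom, and the gradients of different layers are strongly coupled. Counting gives a lower bound of $p/(d+1)$ examples. The best upper bound we know of for deep networks is $p$, which follows from linear independence of the partial derivatives (see \cite{gt} for tanh). We close this gap. Our contributions are the following.
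\begin{itemize}
\item We extend one-shot teachability from linear models to deep networks, and determine the teaching dimension of every architecture up to an absolute constant (Theorem~\ref{main}). The inputs may be confined to any open set. Narrow layers can make the answer much larger than $p/(d+1)$.
\item For tanh, sigmoid and softplus networks without a bottleneck, we find the exact batch size at which a positive-measure set of targets becomes teachable. Twice that size teaches every target.
\item We show that this factor two is optimal (Proposition~\ref{two}), and we discuss what remains true for other losses.
\end{itemize}

\section{Related Works}

Our question comes from machine teaching and dataset distillation. Our tools come mostly from the study of secant varieties.

\subsection{Machine teaching}

The teaching dimension \cite{gk} is known for regularized linear learners \cite{lz} and has been studied for kernel perceptrons \cite{kernel}. Iterative teachers that select examples \cite{imt}, synthesize labels \cite{last} or synthesize inputs \cite{dht} achieve exponential convergence under regularity assumptions. These results do not give exact arrival at an arbitrary network. The closest work is \cite{osmt}. We keep its learner, its complete teacher, and its view of teachability as surjectivity of the map from teaching sets to parameters.

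\subsection{Synthetic data and network Jacobians}

Dataset distillation \cite{dd} also trains a model in few steps on synthetic data. Exact guarantees are available for kernel ridge regression, where for general kernels the number of examples is the feature dimension \cite{chen}. Kinoshita et al.\ \cite{kino} prove approximate guarantees for two-layer networks on multi-index tasks. Lu et al.\ \cite{lky} ask which parameters can be made stationary by poisoned data, and Iurada et al.\ \cite{iurada} show that $k$ inputs can be reconstructed from random features when $p\gg kd$. Madden and Thrampoulidis \cite{mt} compute the generic Jacobian rank of two-layer networks at finitely many inputs. Grohs and Tr\"odler \cite{gt} characterize when the partial derivatives of a deep tanh network are linearly independent. We need a stronger rank statement, in which each input contributes $d+1$ conditions.

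\subsection{Secant varieties}

We borrow four ideas. The reduction to a rank computation is Terracini's lemma. The passage from an open set of targets to all targets is the doubling argument of Blekherman and Teitler \cite{bt}. Lemma~\ref{stat} is a version of the stationarity argument of \AA dlandsvik \cite{adl} and of Taveira Blomenhofer and Casarotti \cite{bc}. The latter use an irreducible group action, which we replace by an estimate based on Ax's theorem \cite{ax}. Finally, the sharing of one point between two blocks in Section~\ref{s:exact} is modelled on the differential Horace method of Alexander and Hirschowitz \cite{ah}.

\section{Preliminaries}

\subsection{Notations}

A network has $L\ge1$ hidden layers and widths $n_0=d,n_1,\dots,n_L,n_{L+1}=1$. It computes
\[
h^0=x,\qquad z^l=W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f(\theta,x)=z^{L+1}.
\]
Let $p_{>l}=\sum_{j=l+1}^{L+1}n_j(n_{j-1}+1)$. The parameter $\theta$ has $p=p_{>0}$ coordinates, and there are $N=n_1+\dots+n_L$ hidden neurons. We write $\delta_i^l=\partial f/\partial z_i^l$ and define
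\begin{equation}\label{Lambda}
d_*=\min(d,n_1),\qquad
\Lambda=\max_{1\le l\le L}\left(n_l+\frac{p_{>l}}{\min(n_{l-1},n_l)+1}\right).
\end{equation}
The term $l=1$ shows that $\Lambda\ge n_1\ge d_*$ and $\Lambda\ge p/(d+1)$. The network is \emph{bottleneck-free} if $n_1,\dots,n_L\ge d_*$. In that case the maximum is attained at $l=1$.

The \emph{jet} of a function $g$ at $x$ is $(g(x),\nabla g(x))\in\R^{d+1}$. The \emph{jet matrix} of a list of functions at $k$ points has $k(d+1)$ rows and one column per function, containing its $k$ jets. ``Generic'' means outside a set of Lebesgue measure zero.

\subsection{Machine teaching}

Inputs lie in a set $\mathcal X\subseteq\R^d$ with nonempty interior, and labels lie in $\mathcal Y$. The loss $\ell(f,y)$ is differentiable in $f$. Given $\mathcal D=\{(x_a,y_a)\}_{a=1}^k$, a learner with initial parameter $\theta^0$ and learning rate $\eta\ne0$ moves to
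\[
\mathcal M(\mathcal D\mid\theta^0)=\theta^0-\frac{\eta}{k}\sum_{a=1}^k\nabla_\theta\,\ell(f(\theta^0,x_a),y_a).
\]
The \emph{one-shot teaching dimension} $\TD(\theta^0,\theta^*)$ is the least size of a set $\mathcal D$ with $\mathcal M(\mathcal D\mid\theta^0)=\theta^*$. A loss is \emph{label-complete} if $y\mapsto\partial_f\ell(f,y)$ maps $\mathcal Y$ onto $\R$ for every $f$. The square loss with real labels is an example.

\subsection{Activations}

\begin{defn}\label{adm}
A real analytic $\sigma:\R\to\R$ is \emph{admissible} if there are rescalings $\sigma_\nu(t)=\alpha_\nu\sigma(b_\nu+c_\nu t)+\gamma_\nu$ and functions $\psi_\nu\in\spn\{1,\sigma_\nu,\sigma_\nu',t\sigma_\nu'\}$ such that
\[
\sigma_\nu\to e^t\quad\text{and}\quad\psi_\nu\to\chi(t)e^t\qquad\text{in }C^2\text{ on compact sets}.
\]
Here either $\chi(t)=e^t$ (type I) or $\chi(t)=t^2$ (type II).
\end{defn}

\begin{prop}
Tanh, sigmoid and softplus are of type I. SiLU and GELU are of type II.
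\end{prop}

\begin{proof}
After rescaling the argument, each of the first three equals $G(e^z)$, where $G(u)=g_0+g_1u+g_2u^2+\cdots$ near $0$ and $g_1g_2\ne0$. As $\varepsilon\to0^+$,
\[
\sigma_\varepsilon(t)=\frac{G(\varepsilon e^t)-g_0}{g_1\varepsilon}=e^t+\varepsilon\frac{g_2}{g_1}e^{2t}+O(\varepsilon^2).
\]
Hence a multiple of $\sigma_\varepsilon'-\sigma_\varepsilon$ tends to $e^{2t}$.

For SiLU, $\sigma(z)=z/(1+e^{-z})$, put $z=b+t$ with $b\to-\infty$. After division by $e^b$, the functions $\sigma,\sigma',z\sigma'$ equal $ze^t,(z+1)e^t,(z^2+z)e^t$ up to $O(b^2e^b)$. Now $z/b\to1$, and $t^2$ is a combination of $z,z+1,z^2+z$ with coefficients $O(b^2)$. This gives both limits.

For GELU, $\sigma(z)=z\Phi(z)$, let $\mu=\Phi/\Phi'=\int_0^\infty e^{zs-s^2/2}\,ds$. Then $\mu'=1+z\mu$, and $0<\mu^{(k)}(z)\le k!\,|z|^{-k-1}$ for $z<0$. The span of $\sigma,\sigma',z\sigma'$ is $\Phi'\cdot\spn\{1-\mu',z+\mu,z^2\}$. With $z=-B+t/B$ and $B\to\infty$, the last span contains
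\[
q_0=1-\mu',\qquad q_1=t+B(\mu-B\mu'),\qquad q_2=t^2+B^3(2\mu-B\mu').
\]
The $k$th $t$-derivative of $q_j-t^j$ is $O(B^{2j-2-2k})$, and $\Phi'(z)/\Phi'(B)\to e^t$. Since $\sigma=-q_0\Phi'$, the first limit follows. Subtracting $O(B^2)$ multiples of $q_0$ and $q_1$ from $q_2$ cancels its value and slope at $t=0$. The result has second derivative $2+O(B^{-2})$, so it tends to $t^2$.
\end{proof}

\subsection{Ax's theorem}

\begin{thm}[{Ax \cite[Theorem 3]{ax}}]\label{ax}
Let $\mathfrak D$ be a set of derivations of a field of characteristic zero, and let $C$ be their common kernel. Let $z_1,\dots,z_n$ and nonzero $h_1,\dots,h_n$ satisfy $Xh_i=h_iXz_i$ for all $X\in\mathfrak D$. If the $z_i$ are $\Q$-linearly independent modulo $C$, then
\[
\trdeg_C C(z,h)\ge n+\rank\,(Xz_i)_{X\in\mathfrak D,\ i\le n}.
\]
\end{thm}

\section{One-shot Teaching of Deep Networks}

We first express surjectivity of the teaching map as a rank condition and derive the main theorem from it. We then establish the rank condition, first for all architectures and then in its exact form. We end with the role of the loss.

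\subsection{One-shot paradigm}

Let $\phi_\theta(x)=\nabla_\theta f(\theta,x)$, viewed as a list of $p$ functions of $x$. By the chain rule,
\begin{equation}\label{chain}
\mathcal M(\mathcal D\mid\theta^0)-\theta^0=\sum_{a=1}^kc_a\phi_{\theta^0}(x_a),
\qquad c_a=-\frac\eta k\,\partial_f\ell(f(\theta^0,x_a),y_a).
\end{equation}
For a label-complete loss the teacher can choose the $c_a$ freely.

\begin{lem}\label{surj}
Suppose the jet matrix of $\phi_\theta$ at $x_1,\dots,x_k\in\R^d$ has rank $p$ for one choice of $\theta$ and of the points. Then there is a null set $\mathcal E\subset\R^p$ such that, for all $\theta^0\notin\mathcal E$, all $\eta$, all $\mathcal X$ and all label-complete losses,
\begin{enumerate}
\item[(a)] teaching sets of size $k$ reach a nonempty open set of targets;
\item[(b)] $\mathcal M(\cdot\mid\theta^0)$ is surjective on teaching sets of size $2k$.
\end{enumerate}
\end{lem}

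\begin{proof}
Some $p\times p$ minor is a nonzero analytic function of $(\theta,x_1,\dots,x_k)$. Let $\mathcal E$ be the set of $\theta$ for which it vanishes at all points. This set is null. For $\theta^0\notin\mathcal E$, analyticity gives points in the interior of $\mathcal X$ at which the minor is nonzero. At these points and $c=(1,\dots,1)$, the map $\Psi(c,x)=\sum_ac_a\phi_{\theta^0}(x_a)$ is a submersion. So the image of a compact neighbourhood contains a closed ball, with centre $v$ and radius $\varrho>0$. This proves (a).

For $\Delta=\theta^*-\theta^0\ne0$, put $\tau=\|\Delta\|/\varrho$ and write
\begin{equation}\label{double}
\Delta=\tau(v+\Delta/\tau)-\tau v.
\end{equation}
Both summands are values of $\Psi$, because $\Psi$ is linear in $c$. For $\Delta=0$ take $c=0$. This proves (b).
\end{proof}

\subsection{One-shot teachability}

\begin{thm}[One-shot teachability of deep networks]\label{main}
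Let $\sigma$ be admissible and let the depth and widths be arbitrary. Put
\[
\kappa=\begin{cases}
\lceil\Lambda\rceil&\text{if $\sigma$ is of type I and the network is bottleneck-free},\\
\lfloor\Lambda\rfloor+5d_*&\text{otherwise}.
\end{cases}
\]
There is a null set $\mathcal E\subset\R^p$ such that the following hold for every $\eta\ne0$, every $\mathcal X$ with nonempty interior and every label-complete loss.
\begin{enumerate}
\item[(a)] For every $\theta^0$, almost every $\theta^*$ has $\TD(\theta^0,\theta^*)\ge\lceil\Lambda\rceil$.
\item[(b)] For $\theta^0\notin\mathcal E$, all $\theta^*$ in some nonempty open set have $\TD(\theta^0,\theta^*)\le\kappa$.
\item[(c)] For $\theta^0\notin\mathcal E$, every $\theta^*\in\R^p$ has $\TD(\theta^0,\theta^*)\le2\kappa\le12\Lambda$.
\end{enumerate}
\end{thm}

The upper bounds rest on the next statement, proved in Sections~\ref{s:formal}--\ref{s:exact}.

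\begin{prop}\label{rank}
For some $\theta$ and some $\kappa$ points, the jet matrix of $\phi_\theta$ has rank $p$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main}]
Parts (b) and (c) follow from Proposition~\ref{rank}, Lemma~\ref{surj} and $d_*\le\Lambda$.

For (a), take $l$ attaining the maximum in \eqref{Lambda}, and put $m=\min(n_{l-1},n_l)$. Factor the initial matrix as $W^l=W'Q$, where $Q$ is $m\times n_{l-1}$ of rank $m$. Send a displacement $\Delta$ to the triple consisting of $\Delta W^lQ^{\top}$, $\Delta b^l$ and its components in the layers after $l$. This is a linear surjection onto a space of dimension $n_l(m+1)+p_{>l}=\Lambda(m+1)$.

Since $\partial f/\partial W^l=\delta^l(h^{l-1})^\top$, the image of $\phi_{\theta^0}(x)$ is an analytic function of $Qh^{l-1}(x)\in\R^m$. The image of \eqref{chain} is therefore an analytic function of $k(m+1)$ real numbers. For $k<\Lambda$ its range is null, and so is the preimage of that range.
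\end{proof}

Thus a tanh network with all hidden widths at least $d$ has threshold exactly $\lceil p/(d+1)\rceil$. With $L$ hidden layers of equal width $n\le d$, the threshold is exactly $Ln+1$, one example per neuron.

\begin{rem}
With the square loss and a fixed batch and learning-rate schedule, any number of rounds using $K$ examples in total yields an analytic function of $K(d+1)$ numbers. So almost every target needs $K\ge p/(d+1)$. For type I networks with hidden widths at least $d$, one round therefore costs at most twice as many examples as any number of rounds, for almost every target. In contrast, a teacher restricted to a finite pool of inputs needs at least $p$ examples for almost every target in one round, since with fewer the sums \eqref{chain} lie in finitely many proper subspaces.
\end{rem}

\begin{prop}[The factor two is optimal]\label{two}
Let $d=1$, so that $\Lambda=p/2$, and let $\theta^0\notin\mathcal E$. There are an open interval $\mathcal X$ and a target $\theta^*$ with $\TD(\theta^0,\theta^*)\ge2\Lambda-1$.
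\end{prop}

\begin{proof}
The components of $\phi=\phi_{\theta^0}$ are linearly independent analytic functions, so their Wronskian is nonzero at some $x_0$. Divided differences converge to Taylor coefficients as the nodes approach $x_0$. Hence, on a short interval $\mathcal X\ni x_0$, any $p$ Hermite interpolation conditions are independent on these functions. Take $\theta^*=\theta^0+\phi'(x_0)$. A teaching set of size $k$ gives a linear dependence among $\phi(x_0)$, $\phi'(x_0)$ and the values of $\phi$ at no more than $k$ other points. Thus $k+2>p$.
\end{proof}

\subsection{Reduction to an algebraic learner}\label{s:formal}

It suffices to prove Proposition~\ref{rank} when $d\le n_1$. Indeed, suppose $d>n_1$. Replacing $d$ by $n_1$ changes neither $\Lambda$ nor $\kappa$. Take a full-rank configuration $x_1',\dots,x_\kappa'$ for the smaller network. Its bias derivatives $\delta_i^1$ are linearly independent and $\kappa\ge n_1$. After a perturbation, the vectors $\delta^1(x_a')$ therefore span $\R^{n_1}$. Add the remaining input coordinates $x''$ with zero weights, and use the points $(x_a',0)$. The new functions are $\delta_i^1x_j''$. The jet matrix is block diagonal, with the old block and one block $(\delta_i^1(x_a'))_{a,i}$ for each $j$. It has full column rank. \emph{From now on $d\le n_1$.}

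Fix weight matrices $W^l$, and treat $h^0=x$ and all hidden outputs $h_i^l$ as independent indeterminates. Let $\FF$ be the fraction field of $\R[x,h]$. In this ring put
\[
z^l=W^lh^{l-1},\qquad f=z^{L+1},\qquad \delta^{L+1}=1,\qquad
\delta_i^l=h_i^l\sum_kW_{ki}^{l+1}\delta_k^{l+1}.
\]
Define derivations $D=(D_1,\dots,D_d)$ that act as partial derivatives on $x$ and satisfy $Dh_i^l=h_i^lDz_i^l$. Write $D_\xi=\sum_j\xi_jD_j$. These are the rules obeyed by the network with activation $\exp$ and zero biases. Let $\chi_i^l=h_i^l$ for type I and $\chi_i^l=(z_i^l)^2$ for type II. Let $V$ be the span of the $p$ polynomials
\begin{equation}\label{list}
\delta_i^lh_j^{l-1}\quad(1\le l\le L+1),\qquad \delta_i^l\chi_i^l\quad(1\le l\le L),\qquad 1.
\end{equation}
A \emph{formal point} is any $P\in\R^{d+N}$, and the jet of $g$ at $P$ is $(g(P),Dg(P))$. Formal points \emph{determine} $V$ if the jet matrix of \eqref{list} at these points has rank $p$. We order monomials lexicographically, with $h_1^l$ the largest variable of layer $l$.

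\begin{lem}\label{generic}
For generic weights the following hold.
\begin{enumerate}
\item[(a)] Let $n_0,\dots,n_{m-1}\ge\rho$, and let $u_1,\dots,u_\rho\in\Z^N$ have independent restrictions to layers $1,\dots,m-1$. In the exponential network, the functions $\langle u_i,z(x)\rangle$ have a Jacobian of generic rank $\rho$.
\item[(b)] In the exponential network, the $d+N$ functions $x_j$, $h_i^l(x)$ are algebraically independent. In particular, $g\in\FF$ and $Dg=0$ imply $g\in\R$.
\item[(c)] The polynomials \eqref{list} have distinct leading monomials. With $S_l=h_1^{l+1}\cdots h_1^L$ and $h^{L+1}=1$, these are
\[
h_j^{l-1}h_i^lS_l,\qquad
(h_i^l)^2S_l\ \text{(type I)}\ \text{ or }\ (h_1^{l-1})^2h_i^lS_l\ \text{(type II)},\qquad 1.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) There are countably many conditions, each implied by the nonvanishing of an analytic minor. So one example for each suffices. Set $W^l=0$ for $l\ge m$. Let $Z_l$ be the Jacobian of $z^l$ at $x=0$ in the first $\rho$ inputs. Since $Z_{l+1}=W^{l+1}\operatorname{diag}(h^l(0))Z_l$, choosing the weights successively realizes any matrices $Z_1,\dots,Z_{m-1}$ of full column rank. For a generic such choice, the product of the matrix with rows $u_i$ and the stacked $Z_l$ is invertible.

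(b) By (a) with $\rho=1$ and $m=L+1$, the $N$ hidden preactivations are $\Q$-independent modulo constants. Their Jacobian has rank $d$, because $W^1$ does. Apply Theorem~\ref{ax} in the fraction field of the real analytic functions. It gives $\trdeg_\R\R(z,h)\ge N+d$, and $\R(z,h)\subseteq\R(x,h)$.

(c) When all weights are nonzero, downward induction shows that $\delta_i^l$ has leading monomial $h_i^lS_l$. The claim follows.
\end{proof}

\begin{lem}\label{transfer}
If $k$ formal points determine $V$ for generic weights, then the jet matrix of some $\phi_\theta$ at some $k$ points has rank $p$.
\end{lem}

\begin{proof}
By Lemma~\ref{generic}(b), the points $(x,h(x))$ are Zariski dense in $\R^{d+N}$. So some $k$ points of this form determine $V$.

Consider the network with the same weights, zero biases and activation $\sigma_\nu$. An invertible affine change of parameters turns it into a $\sigma$-network, and does not change the span $V_\nu$ of its parameter derivatives. Put $\beta_i^l=\sum_kW_{ki}^{l+1}\delta_k^{l+1}$ in this network. The space $V_\nu$ contains
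\[
\beta_i^l,\qquad \beta_i^l\sigma_\nu(z_i^l),\qquad \beta_i^l\sigma_\nu'(z_i^l)=\delta_i^l,\qquad z_i^l\delta_i^l.
\]
Hence it contains $\beta_i^l\psi_\nu(z_i^l)$. It also contains $\delta_i^lh_j^{l-1}$ and $1$. By Definition~\ref{adm}, these $p$ functions converge locally in $C^1$ to the functions \eqref{list}. Their jet matrix therefore has rank $p$ for large $\nu$.
\end{proof}

The gain is that each neuron may now be given an arbitrary output on each example.

\subsection{Arbitrary architectures}

Fix generic weights. For a subspace $U\subseteq V$, let $r(U)$ be the dimension of its space of jets at a generic formal point. Equivalently, $r(U)$ is the rank over $\FF$ of the vectors $(g,Dg)$ with $g\in U$. The only obstacle to efficient teaching turns out to be a large $U$ with small $r(U)$.

\begin{lem}\label{stat}
Let $k$ be the least number of formal points that determine $V$. Then $k\le d+1$, or some nonzero $U\subseteq V$ satisfies $k\le\dim U/r(U)+r(U)-1$.
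\end{lem}

\begin{proof}
Let $r_j$ be the increase in rank caused by the $j$th generic point. Then $d+1\ge r_1\ge\dots\ge r_k\ge1$. If the $r_j$ are distinct, then $k\le d+1$. Otherwise take the last $j<k$ with $r_j=r_{j+1}=:r$. Then $k\le(j+1)+(r-1)$.

Take generic $P_1,\dots,P_j$. Let $Z\subseteq V$ consist of the elements with zero jet at all these points. Let $Z_i\supseteq Z$ consist of those with zero jet at all of them except possibly $P_i$, and put $U=\sum_iZ_i$. At a further generic point, the jets of $Z_i$ form a space of dimension $r_j$. This space contains the jets of $Z$, which form a space of dimension $r_{j+1}$. The two coincide, so $r(U)=r$. The quotients $Z_i/Z$ have dimension $r$, and the jets at the $P_i$ show that they are independent. Also $\dim Z\ge r$. Hence $\dim U\ge(j+1)r$.
\end{proof}

\begin{lem}\label{subspace}
Let $0\ne U\subseteq V$ and $r=r(U)\le d$. Then $\dim U\le\Lambda r+2r(2r-1)$.
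\end{lem}

\begin{proof}
Put $\rho=r-1$ and fix a nonzero $g_0\in U$. The vectors $D(g/g_0)$, $g\in U$, have rank $\rho$ over $\FF$. So the derivations $D_\xi$, $\xi\in\FF^d$, that annihilate all these ratios form an $\FF$-space $\mathfrak D$ of dimension $d-\rho$. Let $C\subseteq\FF$ be their common kernel. Define
\[
\Gamma=\{u\in\Z^N:\langle u,z\rangle\in C\},\qquad q=\rank\Gamma.
\]
Choose $N-q$ hidden preactivations that form a $\Q$-basis of the span of all of them modulo $C$. The matrix of their derivatives under $\mathfrak D$ has rank $d-\rho$, since $D_\xi z^1=W^1\xi$ and $W^1$ is injective. Theorem~\ref{ax} gives $\trdeg_C\FF\ge N-q+d-\rho$. Therefore
\[
\trdeg_\R C\le q+\rho.
\]

Let $v:\FF^\times\to\Z^{d+N}$ be the homomorphism that extends the leading exponent. Elements with linearly independent values of $v$ are algebraically independent. So $v(C^\times)$ has rank at most $q+\rho$. It contains $\Gamma$, because $Xh^u=h^uX\langle u,z\rangle=0$ for $u\in\Gamma$ and $X\in\mathfrak D$.

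Let $m$ be the first hidden layer with $n_m\le\rho$, or $m=L+1$ if there is none. Let $\pi$ project exponents onto layers $0,\dots,m-1$, all of which have width at least $\rho+1$. Any family of elements of $C$ has Jacobian rank at most $\rho$. Lemma~\ref{generic}(a) thus gives $\rank\pi\Gamma\le\rho$, and consequently $\rank\pi v(C^\times)\le2\rho$.

The nonzero elements of $U$ have exactly $\dim U$ different leading exponents. These lie in $v(g_0)+v(C^\times)$, so their projections span a space of dimension at most $\omega=2r-1$. Each of them occurs in the list of Lemma~\ref{generic}(c). We count them in three groups.

\emph{Monomials $h_j^{l-1}h_i^lS_l$ with $l\le m$.} Call $h_j^{l-1}$ the source of such a monomial. Monomials with distinct sources have independent projected exponents, as the lowest layer in a linear relation shows. So at most $\omega$ sources occur. For a fixed source, different $i$ give independent projections when $l<m$, and there are only $n_m\le\omega$ values of $i$ when $l=m$. This group contributes at most $\omega^2$.

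\emph{Leading monomials of $\delta_i^l\chi_i^l$ with $l<m$.} Their projected exponents are independent. To see this, take the lowest $l$ in a linear relation. For type I, the coordinates of layer $l$ force its coefficients to vanish. For type II, the coordinates $h_i^l$ with $i\ne1$ and the coordinate $h_1^{l-1}$ do so. This group contributes at most $\omega$.

\emph{All other monomials.} There are $n_m+p_{>m}$ of them. If $m\le L$, this is at most $\Lambda r$ by \eqref{Lambda}, since $n_m+1\le r$. If $m=L+1$, it equals $1$.

Adding up gives $\dim U\le\Lambda r+\omega(\omega+1)$.
\end{proof}

If $r(U)=d+1$, then $\dim U/r(U)\le p/(d+1)\le\Lambda$. Together with the two lemmas this yields
\[
k\le\max\{d+1,\ \Lambda+d,\ \Lambda+5d-3\}\le\Lambda+5d.
\]
By Lemma~\ref{transfer}, Proposition~\ref{rank} holds with $\lfloor\Lambda\rfloor+5d_*$ points.

\subsection{Bottleneck-free architectures}\label{s:exact}

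Now let $\sigma$ be of type I and $n_1,\dots,n_L\ge d$. We must show that $\lceil p/(d+1)\rceil$ formal points determine $V$. If $d=1$, Lemma~\ref{generic}(b) gives $r(U)=2$ whenever $\dim U\ge2$, and the claim follows by adding points one at a time. So assume $d\ge2$.

\begin{lem}\label{uniform}
Let $0\le l\le L$, $y=h^l$ and $\mathcal L=\spn\{1,y_1,\dots,y_{n_l}\}$. For generic weights, every subspace $M\subseteq\mathcal L$ has $r(M)=\min(\dim M,d+1)$.
\end{lem}

\begin{proof}
The case $l=0$ is clear. For $l\ge1$ it suffices to treat $\dim M=d+1$. Put $y_0=1$. The jet of $y_i$ is $y_iT_i$, where $T_0=(1,0)$ and $T_i=(1,Dz_i^l)$ do not involve $y$. Any $d+1$ of the $T_i$ are independent for generic weights. Indeed, at the all-ones formal point $Dz^l=W^l\cdots W^1$, which can be any $n_l\times d$ matrix. Let $B$ be the coefficient matrix of a basis of $M$. By the Cauchy--Binet formula, the determinant of the jets of this basis is
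\[
\sum_{|I|=d+1}\det B_I\,\det T_I\prod_{i\in I}y_i.
\]
The monomials in $y$ are distinct and some $\det B_I$ is nonzero. So the determinant is nonzero.
\end{proof}

For the induction on depth we need one more function. Adjoin a variable $t$ with $Dt=tDf$, and append it to \eqref{list} to obtain $V^+=V\oplus\R t$. Formal points now include a value of $t$. We also allow $L=0$, in which case $V=\spn\{1,x_1,\dots,x_d\}$.

\begin{prop}\label{exact}
Let $j=\lfloor p/(d+1)\rfloor$. For generic weights and formal points,
\begin{enumerate}
\item[(a)] the jet matrix of $V$ at $j$ points has full row rank;
\item[(b)] the jet matrix of $V^+$ at $j+1$ points has full column rank.
\end{enumerate}
\end{prop}

\begin{proof}
Both conditions are Zariski open in the weights and points, so one example of each suffices. If $d+1$ divides $p$, then (a) implies (b): take $t=0$ at the first $j$ points and $t=1$ at the last. This settles $L=0$, where (a) is clear.

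Let $L\ge1$. Write $y=h^{L-1}$, $n=n_{L-1}$, $s=n_L\ge2$, $t_i=h_i^L$, $z_i=\langle w_i,y\rangle$ and $f=\sum_iu_it_i$. Let $\mathcal L=\spn\{1,y_1,\dots,y_n\}$. The \emph{old} network has hidden layers $1,\dots,L-1$ and output $z_1$. Its adjoined variable is $t_1$. Up to nonzero constants, the list spanning $V^+$ consists of
\[
t_1g+\sum_{i\ge2}\frac{u_i}{u_1}t_ig^{(i)}\quad(g\text{ in the list of }V_{\rm old}^+),
\qquad t_i^2\text{ and a basis of }t_i\mathcal L\quad(i\ge2),\qquad 1,\qquad t.
\]
Here the $g^{(i)}$ are polynomials in the lower layers that do not depend on $u$. Fix generic old weights. Put $a_1=j_{\rm old}+1$, and fix generic old formal points $P_1,\dots,P_{a_1}$.

\medskip\noindent\emph{Step 1: a limiting matrix.}
Suppose we are given integers $a_1\le a_2<a_3<\dots<a_{s+1}=K$, lower-layer coordinates of further points $P_{a_1+1},\dots,P_K$, weights $w_2,\dots,w_s$, and nonzero numbers $\gamma_1,\dots,\gamma_s$. Consider the matrix with the following columns, where all unlisted entries are zero:
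\begin{enumerate}
\item the jets of $t_1V_{\rm old}^+$ at points $1,\dots,a_1$;
\item for $i=2,\dots,s$, \emph{block $i$}: one column equal to $(1,2Dz_i)$ at point $a_i$, and the columns equal to $(g,Dg+gDz_i)$ at points $a_i,\dots,a_{i+1}$, for $g$ in a basis of $\mathcal L$;
\item one column equal to $(1,0)$ at point $K$;
\item one column equal to $(1,\sum_i\gamma_iDz_i)$ at point $K$.
\end{enumerate}
This is a limit of jet matrices of $V^+$ with rescaled rows and columns. To see it, put $\lambda_a=\tau^{K-\max(a,a_1)}$. At points $a\le a_1$, multiply the old value of $t_1$ by $\lambda_a$. For $i\ge2$, set $t_i=\lambda_a$ at points $a_i\le a\le a_{i+1}$. At point $K$ also set $t_1=\varepsilon^2\gamma_1$, $t_i=\varepsilon\gamma_i$ for $1<i<s$, and $t=1$. All other values of $t_i$ and $t$ are zero. Take $u_1=\varepsilon^{-2}$, $u_i=\varepsilon^{-1}$ for $1<i<s$, and $u_s=\gamma_s$. Then $Df=\sum_i\gamma_iDz_i$ at point $K$.

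Let $\varepsilon\to0$, which removes the terms $g^{(i)}$. Divide the rows of point $a$ by $\lambda_a$, and the column of $t_i^2$ by $\lambda_{a_i}$ for $1\le i\le s$. Letting $\tau\to\infty$ gives the stated matrix. Since rank cannot increase in a limit, it suffices to prove the rank statements for this matrix.

\medskip\noindent\emph{Step 2: bookkeeping.}
Call a family of columns \emph{good at $a$} if they are independent, they vanish after point $a$, and their rows before point $a$ are independent. For such a family, let $E\subseteq\R^{d+1}$ be the set of values at point $a$ of the combinations that vanish before $a$, and let $F=E^\perp$. We write elements of $F$ as $(c,\xi)\in\R\times\R^d$. Gaussian elimination gives two rules.
\begin{itemize}
\item Adding a column supported at $a$, with value outside $E$, keeps the family good at $a$ and adds that value to $E$.
\item Consider new columns supported on points $a,\dots,b$, with $b>a$. Suppose that the conditions $F$ at point $a$, together with all rows at points $a+1,\dots,b-1$, are independent on the new columns. Suppose also that their common kernel is mapped injectively at point $b$. Then the enlarged family is good at $b$, and the new $E$ is the image of that kernel.
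\end{itemize}
Call $F$ \emph{flat} if $c=0$ on $F$, or equivalently if $(1,0)\in E$.

By induction, the columns of item 1 are good at $a_1$. If $F\ne0$, put $a_2=a_1$. If $F=0$, add a generic point and put $a_2=a_1+1$; the family is good there, with $F=\R^{d+1}$. In either case $F\ne0$, and
\begin{equation}\label{start}
\text{if $F$ is flat, then }\dim F\le d-1.
\end{equation}
Indeed, otherwise $a_2=a_1$ and $E=\R(1,0)$. But some nonzero element of $t_1V_{\rm old}^+$ has zero jets before point $a_1$. It is not constant, so by Lemma~\ref{generic}(b) its derivative at the generic point $P_{a_1}$ is nonzero. This contradicts $E=\R(1,0)$.

\medskip\noindent\emph{Step 3: adding block $i$.}
Suppose the preceding columns are good at $a=a_i$, with $F\ne0$. We choose $w_i$ and further points so that, after adding block $i$, the family is good at $b=a_{i+1}$ with a space $F'\ne0$ satisfying
\begin{equation}\label{flat}
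\text{if $F'$ is flat, then $F$ is flat and }\dim F'<\dim F.
\end{equation}
Each point is chosen generically, so the jets of $\mathcal L$ at $P_a$ span $\R^{d+1}$. Choose $z=\langle w,y\rangle$ such that $\zeta(\xi)=D_\xi z(P_a)$ is not identically zero on $F\cap\{c=0\}$, if that space is nonzero. We take $w_i=\alpha w$ with $\alpha\ne0$ small.

By the first rule, the first column of the block replaces $F$ by its hyperplane
\[
F_\alpha=\{(c,\xi)\in F:c+2\alpha\zeta(\xi)=0\}.
\]
As $\alpha\to0$ this tends to a hyperplane $F_0$ of $F$, which is $F\cap\{c=0\}$ if $F$ is not flat. The other columns of the block are $(g,Dg+\alpha gDz)$ with $g\in\mathcal L$.

At $\alpha=0$, the conditions $F_0$ are independent on $\mathcal L$. As long as the remaining subspace of $\mathcal L$ has dimension at least $d+1$, add a generic point and impose its $d+1$ conditions. They are independent by Lemma~\ref{uniform}. We end with a subspace $M_0$ of dimension at most $d$. Add one more generic point $P_b$, at which the jet map is injective on $M_0$.

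These rank conditions persist for small $\alpha$, and the corresponding kernels $M_\alpha$ tend to $M_0$. By the second rule the family is good at $b$, and $\dim F'=d+1-\dim M_0\ge1$. Moreover, $F'$ is flat exactly when $(1,-\alpha Dz)$ is the jet at $P_b$ of an element of $M_\alpha$. We check \eqref{flat} in three cases.

\emph{Case $b>a+1$.} Elements of $M_0$ vanish at $P_{a+1}$, so $1\notin M_0$. By Lemma~\ref{uniform}, the jet map at $P_b$ is injective on $M_0\oplus\R1$. So $(1,0)$ is not a jet of $M_0$, and $F'$ is not flat for small $\alpha$.

\emph{Case $b=a+1$ and $F$ not flat.} Here $\dim M_0=n+2-\dim F\le d$, so $\dim F\ge2$ and $F_0=F\cap\{c=0\}\ne0$. Thus $1\in M_0$ and $z\notin M_0$. By Lemma~\ref{uniform}, the jet map at $P_b$ is injective on $M_0\oplus\R z$. The function $g_\alpha=1+\alpha(z-z(P_a))$ lies in $M_\alpha$, by the equation defining $F_\alpha$. If $F'$ is flat, the jets of $M_\alpha$ at $P_b$ therefore include
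\[
(g_\alpha,\alpha Dz)-g_\alpha\cdot(1,-\alpha Dz)=\alpha(1+g_\alpha)\,(0,Dz).
\]
If this happened for arbitrarily small $\alpha\ne0$, then $(0,Dz)$ would be a jet of $M_0$. Since $1\in M_0$, so would the jet of $z$, contradicting injectivity. So $F'$ is not flat for small $\alpha\ne0$.

\emph{Case $b=a+1$ and $F$ flat.} Here $\dim F'=d+1-(n+2-\dim F)<\dim F$, because $n\ge d$.

This proves \eqref{flat}.

\medskip\noindent\emph{Step 4: the last two columns.}
If the space $F$ obtained after block $s$ were flat, then \eqref{start} and \eqref{flat} would give $1\le\dim F\le(d-1)-(s-1)\le0$. So it is not flat, and the column of item 3 can be added. The $p$ columns belonging to $V$ are now good at $K$, and
\[
p=(K-1)(d+1)+\dim E.
\]
If $E=\R^{d+1}$, then $j=K$ and (a) holds; (b) follows as noted at the start. Otherwise $j=K-1$, and (a) holds again. Perturb $w_1,\dots,w_s$ slightly, keeping the family good, so that the $Dz_i$ span $\R^d$ at $P_K$. This is possible because $s\ge d$ and $Dy$ has rank $d$ there. For generic $\gamma$, the vector $(1,\sum_i\gamma_iDz_i)$ lies outside the proper subspace $E$. Adding the column of item 4 proves (b).
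\end{proof}

If $d+1$ divides $p$, part (a) shows that $p/(d+1)$ formal points determine $V$. Otherwise part (b) shows that $\lceil p/(d+1)\rceil$ do. With Lemma~\ref{transfer}, this completes the proofs of Proposition~\ref{rank} and Theorem~\ref{main}.

\subsection{Learner loss functions}\label{s:loss}

For the square loss $(f-y)^2$, the coefficients $c_a$ in \eqref{chain} are produced by the labels $y_a=f(\theta^0,x_a)+kc_a/(2\eta)$. The lower bound in Theorem~\ref{main}(a) holds for every differentiable loss.

The upper bounds need more than differentiability, which is the only hypothesis stated in \cite[Theorem 8]{osmt}. This is already so for linear models. Take $f=\theta x$ on $\R$, the logistic loss with labels $\pm1$, and $\eta=\theta^0=1$. A step adds an average of numbers $yx/(1+e^{yx})<1$, so no batch reaches $\theta^*=2$. The same obstruction underlies the poisoning threshold of \cite{lky}. For losses with bounded derivative, a local statement can still hold.

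\begin{prop}
Suppose that for each compact set of predictions $f$ there is $c_0>0$ with $[-c_0,c_0]\subseteq\{\partial_f\ell(f,y):y\in\mathcal Y\}$ on that set. Then for $\theta^0\notin\mathcal E$ there is $R>0$, independent of $\eta$, such that $\|\theta^*-\theta^0\|\le|\eta|R$ implies $\TD(\theta^0,\theta^*)\le2\kappa$.
\end{prop}

\begin{proof}
In \eqref{double}, the inputs stay in a fixed compact set and the coefficients satisfy $|c_a|\le C\|\Delta\|$ for a constant $C$. The required loss derivatives are $-2\kappa c_a/\eta$. They lie in $[-c_0,c_0]$ if $R=c_0/(2\kappa C)$.
\end{proof}

This covers the Huber loss and the logistic loss with soft labels in $[0,1]$.

\section{Examples}

The table evaluates Theorem~\ref{main} for three tanh networks. Its entries are proved bounds computed from \eqref{Lambda}.

\begin{center}
\begin{tabular}{lrrr}
\toprule
Widths & $p$ & Necessary (a.e.\ target) & Sufficient (all targets)\\
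\midrule
784--100--100--100--1 & 98\,801 & 301 & 602\\
10--100--100--100--1 & 21\,401 & 1\,946 & 3\,892\\
784--100--2--100--100--1 & 89\,203 & 3\,503 & 8\,004\\
\bottomrule
\end{tabular}
\end{center}

The third network has fewer parameters than the first, yet it needs many more examples. Each example can pass only three numbers to the layers behind the bottleneck: two preactivations and one loss derivative.

\section{Conclusion}

One gradient step can take a deep network from almost any initialization to any target, and the number of examples this requires is $\Theta(\Lambda)$. For bottleneck-free tanh, sigmoid and softplus networks the threshold is exactly $\lceil\Lambda\rceil$, and twice that number teaches every target. Our proofs establish existence. They give neither an efficient algorithm for finding the inputs nor explicit bounds on the labels, and they do not cover ReLU. We do not know whether the additive term $5d_*$ can be removed in the remaining cases.

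\end{document}
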